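# From Betting to a Self-Normalized Matrix LIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an empirical Bernstein law of the iterated logarithm (LIL) for matrix martingales in which the boundary is a matrix learned from the data. If $S_t$ has symmetric matrix increments $g_t$ of norm at most one, then with probability $1-\delta$, for all $t$,
$$\pm S_t\preceq \sqrt{2L_t+\log(4L_t)}\;H_t+5L_tI .$$
Here $H_t\approx H_{t-1}+\frac12 g_tH_{t-1}^{-1}g_t$, and $L_t$ is, to leading order, at most $\log\log\det(I+\sum_{i\le t}g_i^2)+\log\frac1\delta$. Neither the dimension nor a condition number appears, and the constant $2$ is optimal. For sign-symmetric increments we need no boundedness and no moments, and the scalar Kolmogorov–Erdős integral test suffices in every dimension.

## 1 Matrix LIL through a Betting Strategy

Matrices are real, symmetric and $d\times d$ unless stated otherwise. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $H\succ0$, put
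$$X_H=H^{-1/2}XH^{-1/2},\qquad H\oplus X=H^{1/2}\big(I+X_H^2\big)^{1/2}H^{1/2}.$$
Thus $\|S_H\|\le b$ is the same as $\pm S\preceq bH$, that is, $|u^\top Su|\le b\,u^\top Hu$ for every vector $u$.

If $H$ and $X$ commute, then $H\oplus X=(H^2+X^2)^{1/2}$. Iterating $\oplus$ along the increments will be our substitute for the square root of the empirical variance. Section 3 shows that the obvious substitutes fail. By definition, $H\oplus cX$ is nondecreasing in $c\ge0$, and
$$H\preceq H\oplus X\preceq H+\tfrac12XH^{-1}X,\qquad \log\frac{\det(H\oplus X)}{\det H}=\tfrac12\log\det(I+X_H^2).\tag{1}$$

Four lemmas precede the strategy.

**Lemma 1.** *Let $\phi(z)=\int_0^\infty(\cosh(\lambda z)-1)\,e^{-\lambda^2/2}\,\frac{d\lambda}{\lambda}$. Then $\phi$ and $\phi''$ are even and convex, and*
$$\phi''(z)=1+z\phi'(z),\qquad |\phi'|\le\phi'',\qquad \phi'(z)\ge e^{z^2/2}-1\quad(z\ge0).$$
*Moreover, $\phi\big(\sqrt{2L+\log(4L)}\big)\ge e^L$ for $L\ge2$.*

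*Proof.* Evenness and convexity are inherited from $\cosh$. The differential equation follows by integrating by parts, and it gives $\phi'(z)=e^{z^2/2}\int_0^ze^{-u^2/2}du$.

The bound $\phi'\le\phi''$ is clear for $z\ge1$. For $z\in[0,1]$ it follows from $(1-z)\phi'(z)\le z(1-z)\sqrt e<1$. Next, $\int_0^z(1-u)e^{-u^2/2}du$ first increases and then decreases to $\sqrt{\pi/2}-1>0$. It is therefore nonnegative, which is the lower bound on $\phi'$.

The power series of $\phi$ gives $\phi(2)\ge2+\frac43+\frac{64}{90}>e^2/2$, and $\phi'(z)\ge e^{z^2/2}$ for $z\ge2$. Hence $\phi(z)\ge e^{z^2/2}/z$ for $z\ge2$. Take $z^2=2L+\log(4L)\le4L$. ∎

Our potential is $F(S,H)=\operatorname{tr}\phi(S_H)$. It is nonnegative and convex in $S$.

**Lemma 2.**

*(a) For any invertible $M$, not necessarily symmetric, $F(MSM^\top,MHM^\top)=F(S,H)$ and $(MHM^\top)\oplus(MXM^\top)=M(H\oplus X)M^\top$.*

*(b) If $H\preceq H'$, then $F(S,H')\le F(S,H)$ and $\|S_{H'}\|_F\le\|S_H\|_F$.*

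*(c) The path $H(s)=H\oplus\sqrt sX$ satisfies $\frac{d}{ds}H(s)=\frac12XH(s)^{-1}X$.*

*Proof.* (a) The matrix $U=(MHM^\top)^{-1/2}MH^{1/2}$ is orthogonal, and $(MXM^\top)_{MHM^\top}=UX_HU^\top$.

(b) We have $S_{H'}=KS_HK^\top$ with $K=H'^{-1/2}H^{1/2}$ and $\|K\|\le1$. So no singular value increases.

(c) By (a) we may take $H=I$. Then $H(s)=(I+sX^2)^{1/2}$ commutes with $X$, and the claim is a scalar identity. ∎

The next lemma is the main step. It shows that the growth of the normalizer pays for the curvature of the potential, up to an increase of the log-determinant.

**Lemma 3.** *Let $m\ge\max(2,\|Z\|)$, $\epsilon=m\|g\|\le\frac1{10}$ and $c\ge1+4\epsilon$. Then*
$$F(Z+g,\,I\oplus cg)\le\operatorname{tr}\phi(Z)+\operatorname{tr}\big(\phi'(Z)g\big)+\tfrac12\log\det(I+c^2g^2).$$

*Proof.* Increasing $c$ lowers the left side and raises the right side, so let $c=1+4\epsilon$. Put $X=cg$, $\rho=\|X\|$ and $\eta=m\rho=c\epsilon$. Since $c\le1.4<\sqrt2$,
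$$\eta\le0.14,\qquad\rho\le\eta/2,\qquad1/c\le1-2\eta .$$
Let $C=(I+X^2)^{-1/4}$ and $D=I-C$. Both commute with $g$, and $\frac{1-\rho^2}4X^2\preceq D\preceq\frac14X^2$. The left side of the claim is $\operatorname{tr}\phi(Z+\Delta)$, where
$$\Delta=C(Z+g)C-Z=C^2g-CZD-DZ .$$
In particular, $\|\Delta\|\le\rho(1/c+\eta/2)\le\rho$.

The Golden–Thompson inequality and $e^x\le1+x+\frac12x^2e^{|x|}$ give, for all real $\lambda$,
$$\operatorname{tr}e^{\lambda(Z+\Delta)}\le\operatorname{tr}\big(e^{\lambda Z}e^{\lambda\Delta}\big)\le\operatorname{tr}\Big(e^{\lambda Z}\big(I+\lambda\Delta+\tfrac12\lambda^2e^{|\lambda|\rho}\Delta^2\big)\Big).$$
Average over $\pm\lambda$, subtract $d$, and integrate against $e^{-\lambda^2/2}d\lambda/\lambda$. This yields
$$\operatorname{tr}\phi(Z+\Delta)\le\operatorname{tr}\phi(Z)+\operatorname{tr}(\phi'(Z)\Delta)+\tfrac12\operatorname{tr}(\chi(Z)\Delta^2),\tag{2}$$
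where $\chi(z)=\frac12\big(J(z+\rho)+J(-z+\rho)\big)$ and $J(u)=\int_0^\infty\lambda e^{\lambda u-\lambda^2/2}d\lambda$.

*The quadratic term.* Integration by parts gives $J''=uJ'+2J$, and Cauchy–Schwarz gives $(J')^2\le JJ''$. Hence $J'/J\le|u|+\sqrt2\le2m$ for $|u|\le m+\rho$. Since $\phi''(z)=\frac12(J(z)+J(-z))$, we get $\chi\le e^{2\eta}\phi''$ on $[-m,m]$.

Let $\Gamma=\phi''(Z)^{1/2}$ and $v=\|X\Gamma\|_F^2$. Then $\|D\Gamma\|_F\le\frac\rho4\sqrt v$. Because $\Gamma$ commutes with $Z$,
$$\|\Delta\Gamma\|_F\le\|g\Gamma\|_F+2m\|D\Gamma\|_F\le\big(\tfrac1c+\tfrac\eta2\big)\sqrt v\le e^{-3\eta/2}\sqrt v .$$
Therefore $\operatorname{tr}(\chi(Z)\Delta^2)\le e^{2\eta}\|\Delta\Gamma\|_F^2\le e^{-\eta}v$.

*The linear term.* Write $\Delta=g-(DZ+ZD)+N$ with $N=(C^2-I)g+DZD$. We have
$$\pm N\preceq\Big(\frac\rho2+\frac{m\rho^2}{16}\Big)X^2\preceq\Big(\frac\eta4+\frac{\eta^2}{32}\Big)X^2 .$$
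Computing in an eigenbasis of $Z$ and using $|\phi'|\le\phi''$, we obtain $\operatorname{tr}(\phi'(Z)N)\le(\frac\eta4+\frac{\eta^2}{32})v$. Also $Z\phi'(Z)=\phi''(Z)-I\succeq0$, so
$$\operatorname{tr}\big(\phi'(Z)(DZ+ZD)\big)=2\operatorname{tr}\big((\phi''(Z)-I)D\big)\ge\tfrac{1-\rho^2}2\,(v-\operatorname{tr}X^2).$$

Thus the right side of (2) exceeds $\operatorname{tr}\phi(Z)+\operatorname{tr}(\phi'(Z)g)$ by at most
$$\frac v2\Big(e^{-\eta}-1+\frac\eta2+\frac{\eta^2}{16}+\rho^2\Big)+\frac{1-\rho^2}2\operatorname{tr}X^2 .$$
The bracket is at most $-\eta/2+\eta^2\le0$. Finally, $(1-\rho^2)x\le\log(1+x)$ for $0\le x\le\rho^2$. ∎

The accumulated log-determinant can be compared with any matrix chosen in hindsight.

**Lemma 4.** *Suppose $H_i\succeq H_{i-1}\oplus X_i$ for $i\le t$, and let $\Lambda=\frac12\sum_{i\le t}\log\det\big(I+(X_i)_{H_{i-1}}^2\big)$. For every $B\succeq H_0$,*
$$\Lambda\le2\log\det(H_0^{-1}B)+\tfrac12\sum_{i\le t}\operatorname{tr}(B^{-1}X_iB^{-1}X_i).$$
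*In particular, $\Lambda\le\frac32\log\det\big(I+H_0^{-2}\sum_{i\le t}X_i^2\big)$.*

*Proof.* The function
$$R(H)=\log\frac{\det(H+B-H_0)}{\det H}=\log\det\big(I+(B-H_0)^{1/2}H^{-1}(B-H_0)^{1/2}\big)$$
is nonnegative and nonincreasing in $H$. Fix $i$, write $X=X_i$, and follow $H(s)=H_{i-1}\oplus\sqrt sX$. Put $P=H(s)^{-1}$ and $Q=(H(s)+B-H_0)^{-1}$. By Lemma 2(c),
$$\frac d{ds}\big[\log\det H(s)+2R(H(s))\big]=\tfrac12\operatorname{tr}(QXQX)-\tfrac12\operatorname{tr}\big((P-Q)X(P-Q)X\big).$$
As $Q\preceq P$ and $Q\preceq B^{-1}$, this is at most $\frac12\operatorname{tr}(B^{-1}XB^{-1}X)$. Integrate over $[0,1]$ and sum over $i$. By (1) and the monotonicity of $R$, the left sides add up to at least $\Lambda-2R(H_0)$, which proves the first claim.

For the second, let $W=\sum_iX_i^2$ and $B=(H_0^2+W)^{1/2}\succeq H_0$. Let $x_j$ be the eigenvalues of $H_0^{-2}W$. Then $2\log\det(H_0^{-1}B)=\sum_j\log(1+x_j)$, and
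$$\sum_i\operatorname{tr}(B^{-1}X_iB^{-1}X_i)\le\operatorname{tr}(B^{-2}W)=\sum_j\frac{x_j}{1+x_j}\le\sum_j\log(1+x_j).\qquad∎$$

We now describe the game. In round $t$ a price matrix $\mu_t$ is announced, the bettor chooses a matrix $w_t$, and the outcome $g_t$ is revealed. Put
$$\mathrm{Wealth}_t=1+\sum_{i\le t}\operatorname{tr}\big(w_i(g_i-\mu_i)\big),\qquad S_t=\sum_{i\le t}(g_i-\mu_i).$$
The bettor also maintains a normalizer $H_t\succ0$ and a clock $\ell_t\ge0$, both updated after seeing $g_t$. Write
$$\tilde g_t=(g_t)_{H_{t-1}},\quad Y_t=(S_{t-1}-\mu_t)_{H_{t-1}},\quad Z_t=(S_t)_{H_t},\quad A(\ell)=4(\ell+4)\log^2(\ell+4).$$
Call round $t$ *admissible at level $m$* if, for some number $c_t$,

1. $m\|\tilde g_t\|\le\frac1{10}$ and $c_t\ge1+4m\|\tilde g_t\|$;
2. $H_t\succeq H_{t-1}\oplus c_tg_t$;
3. $\kappa_t:=\frac12\log\det(I+c_t^2\tilde g_t^2)\le\min(\ell_t-\ell_{t-1},\ \ell_{t-1}+4)$.

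**Theorem 1.** *Consider the strategy*
$$w_t=\frac1{A(\ell_{t-1})}\,H_{t-1}^{-1/2}\,\phi'(Y_t)\,H_{t-1}^{-1/2}.$$
*If each round $i\le t$ is admissible at some level $m_i\ge\max(2,\|Y_i\|)$, then*
$$\mathrm{Wealth}_t\ge\frac{\operatorname{tr}\phi(Z_t)}{A(\ell_t)}\ge\frac{\phi(\|Z_t\|)}{A(\ell_t)} .$$

*Proof.* Let $F_i=F(S_i,H_i)$ and $A_i=A(\ell_i)$. Lemmas 2 and 3 give
$$F_i\le F(Y_i+\tilde g_i,\,I\oplus c_i\tilde g_i)\le\operatorname{tr}\phi(Y_i)+\operatorname{tr}(\phi'(Y_i)\tilde g_i)+\kappa_i .$$
By convexity, $F_{i-1}\ge\operatorname{tr}\phi(Y_i)+\operatorname{tr}\big(\phi'(Y_i)(\mu_i)_{H_{i-1}}\big)$. Subtracting, and using $A_i\ge A_{i-1}$, we find
$$\frac{F_i}{A_i}\le\frac{F_{i-1}}{A_{i-1}}+\operatorname{tr}\big(w_i(g_i-\mu_i)\big)+\frac{\kappa_i}{A_{i-1}} .$$
Since $F_0=0$, it remains to show that $\sum_i\kappa_i/A_{i-1}\le1$. By condition 3, the intervals $[\ell_{i-1},\ell_{i-1}+\kappa_i]$ do not overlap, and $\ell+4$ at most doubles on each. So $A\le\frac92A_{i-1}$ on the $i$-th interval, and
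$$\sum_i\frac{\kappa_i}{A_{i-1}}\le\frac92\int_0^\infty\frac{d\ell}{A(\ell)}=\frac9{8\log4}<1.\qquad∎$$

For bounded outcomes the bettor can keep every round admissible, which gives a regret bound for all sequences.

**Corollary 1.** *Let $\mu_t=0$, $\|g_t\|\le1$ and $h_t=\max\big(20,\max_{i\le t}\sqrt{10\|S_i\|}\big)$. Use $c_t=\sqrt2$, $\ell_t=d+\sum_{i\le t}\kappa_i$, $H_0=20I$ and*
$$H_t=H_{t-1}+g_tH_{t-1}^{-1}g_t+(h_t-h_{t-1})I .$$
*Then for every $t$ and every matrix $U$, with $\nu=\|H_t^{1/2}UH_t^{1/2}\|_*$,*
$$\sum_{i\le t}\operatorname{tr}\big((U-w_i)g_i\big)\le1+\nu\sqrt{2\log\big(1+\nu A(\ell_t)\big)} .$$

*Proof.* We have $H_t\succeq h_tI$, so $\|Y_t\|\le h_{t-1}/10$. By (1), round $t$ is admissible at level $h_{t-1}/10$. By Theorem 1, the regret is at most $1+\sup_{z\ge0}\big(\nu z-\phi(z)/A(\ell_t)\big)$. The maximizer solves $\phi'(z)=\nu A(\ell_t)$, and Lemma 1 bounds it by the square root in the statement. ∎

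From now on, random sequences are adapted to a filtration $(\mathcal F_t)$, and $\mu_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$.

**Lemma 5.** *Let $g_t$ be bounded, and let $b_t>0$ satisfy $\phi(b_t)\ge A(\ell_t)/\delta$. If almost surely each round $t$ is admissible at level $1+b_{t-1}$, then $\mathbb P(\exists t:\|Z_t\|>b_t)\le\delta$.*

*Proof.* We may assume $\delta<1$, so $b_t\ge1$. Let $\tau$ be the first time that $\|Z_t\|>b_t$. Condition 1 implies $\|(\mu_t)_{H_{t-1}}\|\le1$. Hence $\max(2,\|Y_t\|)\le1+b_{t-1}$ for $t\le\tau$, and Theorem 1 applies up to time $\tau$. The stopped wealth is a nonnegative martingale starting at $1$, and it reaches $1/\delta$ if $\tau<\infty$. Ville's maximal inequality concludes the proof. ∎

We also use a scalar fact. If $x_i\in[0,1]$ has conditional mean $\bar x_i$, then $\exp\sum_{i\le t}(\bar x_i/2-x_i)$ is a supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. So, with probability at least $1-\delta$,
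$$\sum_{i\le t}\bar x_i\le2\sum_{i\le t}x_i+2\log\tfrac1\delta\qquad\text{for all }t.\tag{3}$$

**Theorem 2.** *Let $\|g_t\|\le1$, $V_t=\sum_{i\le t}g_i^2$ and $\delta\in(0,1)$. Starting from $\ell_0=0$, define*
$$L_t=\log\frac{2A(\ell_t)}\delta,\qquad b_t=\sqrt{2L_t+\log(4L_t)},$$
$$c_t=1+4(1+b_{t-1})\|\tilde g_t\|,\qquad\ell_t=\ell_{t-1}+\tfrac12\log\det(I+c_t^2\tilde g_t^2).$$
*Let $H_t$ be any adapted sequence with $H_t\succeq H_{t-1}\oplus c_tg_t$ for $t\ge1$ and $H_t\succeq10(1+b_t)I$ for $t\ge0$. Then, with probability at least $1-\delta$, simultaneously for all $t$,*
$$\pm\sum_{i\le t}(g_i-\mu_i)\preceq b_tH_t+5L_tI .$$
*Moreover, $\ell_t\le\frac32\log\det(I+V_t)$ always.*

*Proof.* The lower bound on $H_{t-1}$ gives $(1+b_{t-1})\|\tilde g_t\|\le\frac1{10}$, so $c_t\le1.4$. The bound on $\ell_t$ then follows from Lemma 4 and $H_0\succeq10I$.

Let $x_t$ be the indicator of the event $\ell_t+4>2(\ell_{t-1}+4)$. Split $S_t=S'_t+S''_t$, where $S'_t$ and $S''_t$ are the conditionally centered sums of $(1-x_i)g_i$ and of $x_ig_i$.

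For the outcomes $(1-x_t)g_t$, with the same $H_t$, $c_t$ and $\ell_t$, every round is admissible at level $1+b_{t-1}$. By Lemmas 1 and 5, with probability at least $1-\delta/2$ we have $\pm S'_t\preceq b_tH_t$ for all $t$.

Each round with $x_i=1$ at least doubles $\ell+4$, so $\sum_{i\le t}x_i\le\frac32\log(\ell_t+4)$. By (3), with probability at least $1-\delta/2$, for all $t$,
$$\|S''_t\|\le\sum_{i\le t}(x_i+\bar x_i)\le\tfrac92\log(\ell_t+4)+2\log\tfrac2\delta\le5L_t.\qquad∎$$

The default normalizer is $H_t=(H_{t-1}\oplus c_tg_t)+10(b_t-b_{t-1})I$, with $H_0=10(1+b_0)I$. It does not use the means $\mu_i$, so Theorem 2 is a confidence sequence for $\sum_{i\le t}\mu_i$.

The normalizer can also be steered. By (1), for any adapted nondecreasing sequence $B_t\succeq10(1+b_t)I$ we may take $H_t=B_t+\sum_{i\le t}g_iB_{i-1}^{-1}g_i$. The choice $B_t=\max(h,10(1+b_t))I$ gives $H_t\preceq B_t+V_t/h$ and $\ell_t\le\operatorname{tr}V_t/h^2$. This is an empirical matrix Freedman inequality with an intrinsic dimension in place of $d$.

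Asymptotically, both the factor $c_t$ and the lower bound on $H_t$ can be dropped.

**Theorem 3.** *Let $g_t$ be martingale differences with $\|g_t\|\le1$, and let $H_0=I$ and $H_t=H_{t-1}\oplus g_t$. Almost surely on $\{\det H_t\to\infty\}$,*
$$\limsup_{t\to\infty}\frac{\big\|H_t^{-1/2}S_tH_t^{-1/2}\big\|}{\sqrt{2\log\log\det H_t}}\le1\qquad\text{and}\qquad\limsup_{t\to\infty}\big\|H_t^{-1/2}S_tH_t^{-1/2}\big\|\ge1 .$$

The eigenvalues of $H_t$ may grow at unrelated rates, some may stay bounded, and its eigenvectors may keep rotating. The second inequality shows that $H_t$ is not oversized: for every martingale and every $a<1$, the envelope $\pm aH_t$ is crossed infinitely often.

*Proof.* Put $\ell_t=\log\det H_t$, and note that $\|\tilde g_t\|\le1$.

*Large normalized steps are rare.* For $\rho\in(0,1]$, we claim that
$$\Sigma:=\sum_{i\le t:\ \|\tilde g_i\|>\rho}\operatorname{tr}\tilde g_i^2\le16d\log\frac{2\sqrt d}\rho .\tag{4}$$
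Apply Lemma 4 with $X_i=g_i\mathbf 1\{\|\tilde g_i\|>\rho\}$ and $B=(2\sqrt d/\rho)I$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we have $\Lambda\ge\Sigma/4$. Each nonzero $X_i$ satisfies $\frac12\operatorname{tr}(B^{-1}X_iB^{-1}X_i)\le\rho^2/8\le\operatorname{tr}\tilde g_i^2/8$. Thus $\Sigma/4\le2d\log(2\sqrt d/\rho)+\Sigma/8$, which is (4). In particular, $\|\tilde g_t\|\to0$.

*Upper bound.* Fix $\epsilon\in(0,\frac1{10}]$ and $\delta\in(0,1)$. Set
$$c=1+4\epsilon,\qquad b_t=\phi^{-1}\big(A(\ell_t+d)/\delta\big),\qquad\rho_t=\epsilon/(1+b_{t-1}).$$
Let $g'_t=g_t\mathbf 1\{\|\tilde g_t\|\le\rho_t\}$ and $g''_t=g_t-g'_t$. Let $S'_t$ and $S''_t$ be their conditionally centered sums.

For the outcomes $g'_t/c$, with $c_t=c$ and clock $\ell_t+d$, every round is admissible at level $1+b_{t-1}$. By Lemma 5, with probability at least $1-\delta$, we have $\|(S'_t)_{H_t}\|\le cb_t$ for all $t$. By Lemma 1, $b_t\le(1+o(1))\sqrt{2\log\ell_t}$ as $\ell_t\to\infty$.

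For the other part, let
$$N_t=\sum_{i\le t}\|(g''_i)_{H_{i-1}}\|_F^2,\qquad \bar N_t=\sum_{i\le t}\mathbb E\big[\|(g''_i)_{H_{i-1}}\|_F^2\mid\mathcal F_{i-1}\big],\qquad y_t=\|(S''_t)_{H_t}\|_F^2 .$$
Since $\rho_t$ is nonincreasing, (4) gives $N_t=O(\log\log\ell_t)$. The summands are at most $d$, so (3) gives $\bar N_t\le2N_t+O(1)$ almost surely. By Lemma 2(b),
$$\mathbb E[y_t\mid\mathcal F_{t-1}]\le\mathbb E\big[\|(S''_t)_{H_{t-1}}\|_F^2\mid\mathcal F_{t-1}\big]\le y_{t-1}+\bar N_t-\bar N_{t-1}.$$
As $\bar N_t$ is predictable, $y_t(1+\bar N_t)^{-2}+(1+\bar N_t)^{-1}$ is a nonnegative supermartingale, hence almost surely bounded. It follows that
$$\|(S''_t)_{H_t}\|=O(\log\log\ell_t)=o\big(\sqrt{\log\ell_t}\big).$$
Letting $\epsilon$ and $\delta$ tend to zero proves the upper bound.

*Lower bound.* Let $Y=Z_{t-1}+\tilde g_t$ and $D=I-(I+\tilde g_t^2)^{-1/2}$, so that $0\preceq D\preceq\frac12\tilde g_t^2$. The matrix $Z_t$ has the same eigenvalues as $(I-D)Y$. Hence $\operatorname{tr}Z_t^2\ge\operatorname{tr}Y^2-2\operatorname{tr}(DY^2)$, and
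$$\operatorname{tr}Z_t^2-\operatorname{tr}Z_{t-1}^2\ge2\operatorname{tr}(Z_{t-1}\tilde g_t)+\big(1-\|Z_{t-1}+\tilde g_t\|^2\big)\operatorname{tr}\tilde g_t^2.\tag{5}$$
Put $T_t=\sum_{i\le t}\operatorname{tr}\tilde g_i^2\ge2\ell_t$. The martingale differences $x_t=\operatorname{tr}(Z_{t-1}\tilde g_t)\mathbf 1\{\|Z_{t-1}\|\le1\}$ satisfy $|x_t|\le d$ and $x_t^2\le d\operatorname{tr}\tilde g_t^2$.

For rational $\beta\in(0,\frac1{2d}]$, the nonnegative martingale $\prod_{i\le t}(1-\beta x_i)$ is almost surely bounded. Since $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$, this gives $\sum_{i\le t}x_i\ge-\beta dT_t-O(1)$.

Suppose that $\ell_t\to\infty$ and $\limsup\|Z_t\|<1$. As $\|\tilde g_t\|\to0$, the coefficient of $\operatorname{tr}\tilde g_t^2$ in (5) is eventually at least some $a>0$. Summing (5) gives $\operatorname{tr}Z_t^2\ge(a-2\beta d)T_t-O(1)$. For small $\beta$ this tends to infinity, a contradiction. ∎

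The constant $2$ in Theorems 2 and 3 cannot be lowered, by the scalar LIL. The same term also accounts for the usual dimension factor, with the right constant. Put $d$ independent simple random walks on the diagonal and run them for $d$ steps. Then $\|Z_d\|\sim\sqrt{2\log d}$ in probability, and $\log\log\det H_d\sim\log d$.

## 2 Exact Bound for Unbounded Increments

When each increment is a predictable matrix times sub-Gaussian noise, no restriction on the matrices is needed.

We use the theorem of Stahl (2013): for symmetric $P$ and $Q$, there is a finite, nonnegative, compactly supported measure $\nu$ such that $\operatorname{tr}e^{P+xQ}=\int e^{xy}\,\nu(dy)$ for all real $x$. It is usually stated for semidefinite $Q$, and adding a multiple of $I$ removes that restriction.

**Theorem 4.** *Let $S_t=\sum_{i\le t}\xi_iX_i$, where the matrices $X_t$ are predictable and $\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$. Let $H_0\succ0$, $H_t=H_{t-1}\oplus X_t$ and $\ell_t=\log\det(H_0^{-1}H_t)$. For every nondecreasing $b:[0,\infty)\to(0,\infty)$,*
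$$\mathbb P\Big(\exists t:\ \big\|H_t^{-1/2}S_tH_t^{-1/2}\big\|\ge b(\ell_t)\Big)\le\int_0^\infty\frac{d\ell}{\phi(b(\ell))}.$$
*The same holds for $S_t=\sum_{i\le t}g_i$ and $H_t=H_{t-1}\oplus g_t$ whenever $g_t$ and $-g_t$ have the same law given $\mathcal F_{t-1}$, with no moment assumption.*

*Proof.* We first show that, for fixed $S,H,X$ and a variable $\xi$ as above,
$$\mathbb E\,F(S+\xi X,\,H\oplus X)\le F(S,H)+\tfrac12\log\det(I+X_H^2).\tag{6}$$
By Lemma 2(a), we may take $H=I$. Let $H(s)=(I+sX^2)^{1/2}$ and $u(x,s)=F(S+xX,H(s))$, and let $\gamma_s$ be a standard Brownian motion. Stahl's theorem gives
$$\mathbb E\operatorname{tr}e^{P+\xi Q}\le\int e^{y^2/2}\,\nu(dy)=\mathbb E\operatorname{tr}e^{P+\gamma_1Q}.$$
By the integral defining $\phi$ and Tonelli's theorem, $\mathbb E\,u(\xi,1)\le\mathbb E\,u(\gamma_1,1)$.

Write $Z=(S+xX)_{H(s)}$ and $G=X_{H(s)}$. Then $\partial_xZ=G$ and $\partial_sZ=-\frac14(G^2Z+ZG^2)$, so
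$$\partial_su=-\tfrac12\operatorname{tr}\big(Z\phi'(Z)G^2\big).$$
In an eigenbasis of $Z$, with eigenvalues $z_j$, the convexity of $\phi''$ gives
$$\partial_x^2u=\sum_{j,k}G_{jk}^2\int_0^1\phi''\big(vz_j+(1-v)z_k\big)\,dv\le\operatorname{tr}\big(\phi''(Z)G^2\big).$$
By Lemma 1,
$$\partial_su+\tfrac12\partial_x^2u\le\tfrac12\operatorname{tr}G^2=\partial_s\log\det H(s).$$
Itô's formula shows that $u(\gamma_s,s)-\log\det H(s)$ is a local supermartingale. It is bounded below on $[0,1]$, so it is a supermartingale. This proves (6).

Now let $q(\ell)=1/\phi(b(\ell))$, which we may assume to be integrable. Since $\ell_t$ is predictable and $q$ is nonincreasing, (6) shows that
$$q(\ell_t)F(S_t,H_t)+\int_{\ell_t}^\infty q(\ell)\,d\ell$$
is a nonnegative supermartingale. It starts at $\int_0^\infty q$, and it is at least $1$ at a crossing. Ville's inequality gives the claim.

For sign-symmetric $g_t$, draw independent fair signs $\xi_t$ and reveal $X_t=\xi_tg_t$ just before round $t$. Given the past and $X_t$, the sign $\xi_t$ is still fair. Also $g_t=\xi_tX_t$ and $H\oplus X_t=H\oplus g_t$, so the first case applies. ∎

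We have $\phi(z)\sim\sqrt{\pi/2}\,e^{z^2/2}/z$ as $z\to\infty$. For the simple random walk with $H_0=1$, the clock is $\ell_t=\frac12\log(1+t)$. So finiteness of the integral in Theorem 4 is the Kolmogorov–Erdős test, which is already necessary for that walk (Erdős, 1942). Once time is measured by $\log\det H_t$, matrices of any size obey the same integral test as scalars.

As an example, suppose that noisy entries of a rectangular matrix are sampled by an arbitrary adaptive rule. Give each row and each column its own coordinate. Sampling row $j$ and column $k$ then corresponds to $X_t=e_je_k^\top+e_ke_j^\top$.

Starting from $H_0=I$, the normalizer stays diagonal, and this sample multiplies $H_{jj}$ and $H_{kk}$ by $\sqrt{1+1/(H_{jj}H_{kk})}$. By Lemma 4, $\ell_t\le\frac32d\log(1+t)$. Theorem 4 therefore bounds the noise matrix, rescaled by these $d$ data-dependent weights, by $O\big(\sqrt{\log(d/\delta)+\log\log t}\big)$ in operator norm at all times.

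## 3 Two Normalizers that Fail

A first guess for the normalizer is $(I+V_t)^{1/2}$. A second comes from the matrix Khintchine inequality. For a Rademacher series, any deterministic $H$ with $\sum_ig_iH^{-1}g_i\preceq H$ gives $\mathbb E\|S_H\|=O(\sqrt{\log(2d)})$, and one might hope that $H$ could be chosen predictably. Both guesses lose a power of the dimension.

**Proposition 1.** *Let $d=n+1$ and $g_i=\sigma_i(e_0e_i^\top+e_ie_0^\top)$ for $1\le i\le n$, where the $\sigma_i$ are independent fair signs.*

*(a) For $H=(I+V_n)^{1/2}$, we have $\|(S_n)_H\|^2=n/\sqrt{2(n+1)}$.*

*(b) There is an adapted nondecreasing sequence $2I\preceq H_t\preceq2dI$ such that*
$$\sum_{i\le t}g_iH_{t-1}^{-1}g_i\preceq H_{t-1}\quad\text{for all }1\le t\le n,\qquad\text{and yet}\qquad\|(S_n)_{H_n}\|=\sqrt n/2 .$$

*Proof.* Let $s_t=\sum_{i\le t}\sigma_ie_i\in\mathbb R^n$. For a block diagonal matrix $H=\operatorname{diag}(a,B)$,
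$$\|(S_t)_H\|^2=\frac{s_t^\top B^{-1}s_t}{a},\qquad g_iH^{-1}g_i=\operatorname{diag}\big(e_i^\top B^{-1}e_i,\ e_ie_i^\top/a\big).$$
Part (a) follows from $V_n=\operatorname{diag}(n,I)$.

For (b), let $P_t$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_t)\cap s_t^\perp$. These subspaces increase with $t$. Take $H_t=2\operatorname{diag}(1,I+nP_t)$.

The range of $P_{t-1}$ has codimension at most $2$ in $\operatorname{span}(e_1,\dots,e_t)$. Hence $\sum_{i\le t}e_i^\top(I+nP_{t-1})^{-1}e_i\le3$, and
$$\sum_{i\le t}g_iH_{t-1}^{-1}g_i\preceq\operatorname{diag}\big(\tfrac32,\tfrac12I\big)\preceq H_{t-1}.$$
Since $P_ns_n=0$, we have $\|(S_n)_{H_n}\|^2=n/4$. ∎

In (b), old increments are re-weighed with a normalizer that has already seen their signs. The operation $\oplus$ weighs each increment once, when it arrives.

## 4 History of the Problem and of the Ideas

The starting point is the report of Orabona (2018), which proves a scalar empirical Bernstein LIL from a deterministic lower bound on wealth. It builds on the link between regret and tail bounds of Rakhlin and Sridharan (2017). Jun and Orabona (2019) extended the method to norms in Banach spaces, and Orabona and Jun (2024) obtained the optimal scalar constant. The report shows that tuning a betting fraction to the data costs only an iterated logarithm. The question behind this note was whether that remains true when the fraction is a matrix, with $d(d+1)/2$ free parameters.

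The usual matrix martingale bounds control the largest eigenvalue through a scalar summary of the variance. They include the matrix Freedman inequality (Tropp, 2011), its intrinsic-dimension form (Minsker, 2017), its deterministic form (Foster et al., 2018), the matrix LIL of Howard et al. (2021), and the empirical Bernstein inequalities of Wang and Ramdas (2025).

For vectors, normalization by a random matrix is well developed (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011; Chen et al., 2026; Janz, 2026). Those results normalize by the variance matrix, and their squared radius contains a log-determinant or a log-condition number. The present results use a different normalizer and do not remove that term from their bounds.

The closest result I know is the inequality with dynamic upper bounds of Zhang et al. (2021). It compares a sum of positive semidefinite matrices with its compensator in the Loewner order, using a predictable increasing upper bound, at a cost of order $\log(td/\delta)$ for a fixed horizon $t$. The idea of following a trace potential through an increasing normalization is already there. I also recall a recent Freedman-type inequality with an evolving normalization, by Goranci, Kyng, Probst Gutenberg, Zhao and Zöcklein, designed for online spectral sparsification. I mention it from memory and have not compared it in detail. To my knowledge, the dimension-free $\log\log\det$ bound with its optimal constant, the LIL of Theorem 3 and the moment-free inequality of Theorem 4 are new.

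Several ingredients are borrowed. The improper prior $d\lambda/\lambda$ in $\phi$ appears in Koolen and van Erven (2015). The equation $\phi''=1+z\phi'$ underlies the scalar Ornstein–Uhlenbeck inequalities of Graversen and Peskir (2000). Tropp (2025) uses Stahl's theorem for Gaussian comparison, and Corollary 1 uses the reward–regret duality of McMahan and Orabona (2014). The equation $H=\mathbb E[gH^{-1}g]$ is the fixed-point equation of operator scaling (Gurvits, 2004), and a recursion similar to ours serves as a preconditioner in Lin et al. (2025).
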